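\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{cond}{Condition}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\ind{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}

\title{\Large\textbf{The Infinitesimal Jackknife and Least-Squares Stochastic Gradient Boosting: Greedy Trees and a $\log^2 n$ Subsample Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a central limit theorem for Friedman's least-squares stochastic gradient boosting with ordinary greedy CART trees. We assume a smooth conditional response density, a fixed number of features, a number of rounds polynomial in the sample size $n$, and a fixed product of learning rate and number of rounds. For bounded responses and subsamples of size $k=o(\log^2n)$, the prediction at every query point is asymptotically normal about its expectation, whatever the depth of the trees. This threshold is sharp. When $k$ grows faster than $\log^2n$, up to a small power of $n$, predictions from trees of depth two can converge to a two-point distribution, while those from stumps remain asymptotically normal. In the normal regimes, half-sampling estimates the variance consistently. If the number of rounds is at most slightly superlinear in $n$, so does the ideal Infinitesimal Jackknife, computed from in-bag counts pooled over a whole run and added to the variance between runs.
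\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns uncertainty quantification for a long sequence of trees, each fitted to the residuals of its predecessors. For a single subsampled ensemble, the theory of U-statistics gives asymptotic normality and the Infinitesimal Jackknife (IJ) estimates the variance [\cite{efron14}, \cite{mentch}, \cite{wager}]. \cite{gzh} use the IJ to combine and compare different models. For boosted combinations they assume, following \cite{gh}, that the estimation error of one stage has a negligible effect on the next. They handle gradient boosting by placing it inside an outer ensemble, and leave more general boosted ensembles as a direction for further work.

Other limit theorems for boosted trees change the algorithm. Boulevard and its successors average the trees, and their theory requires tree structures that are independent of the responses and are eventually drawn from a fixed distribution [\cite{boulevard}, \cite{fang25}, \cite{fang26}]. In return they obtain intervals for the regression function itself. \cite{dd24,dd26} replace the best split by a softmax choice among random candidates, let the learning rate vanish, and prove a functional central limit theorem about a population boosting path. We borrow their time scaling and centring.

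Here we study the least-squares algorithm of \cite{friedman}. Each split is the exact maximiser of the CART criterion, the same responses determine splits and leaf values, and all rounds draw on the same data. For smooth response densities, and in the asymptotic regime of \S\ref{sec:frame}, we obtain three results.
\begin{itemize}
\item If the subsample size $k$ and the amplification of perturbations along the population path are bounded by a small power of $n$, predictions are asymptotically normal about their expectations and their variance can be estimated. Nothing is assumed about the distribution of the features, and the necessary lower bound on the variance is proved rather than assumed.
\item The amplification condition holds for trees of any depth when $k=o(\log^2n)$ and responses are bounded. It holds for stumps when $k$ is at most a small power of $n$.
\item For trees of depth two and $k\gg\log^2n$, again up to a small power of $n$, there are distributions for which predictions do not even concentrate. So no central limit theorem covers all smooth regression models beyond $\log^2 n$.
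\end{itemize}
To our knowledge these are the first central limit theorems for this algorithm with unmodified greedy trees. That resampling smooths hard decisions goes back to \cite{by}, and linearising a recursion about its mean path is standard in stochastic approximation [\cite{ky}]. The difficulty here is that a tree is a discontinuous function of residuals which themselves depend on every observation.

We fix the framework in \S\ref{sec:frame} and derive the limit theorem and variance estimates in \S\ref{sec:ij}. Combinations with other models are treated in \S\ref{sec:comb}, and the roles of subsample size and depth in \S\ref{sec:depth}. Limitations are discussed in \S\ref{sec:dis}. The proofs are collected in the Appendix.

\section{Boosting Framework}\label{sec:frame}

The data $Z_i=(X_i,Y_i)\in\RR^d\times\RR$, $i\le n$, are i.i.d. We use the following conventions throughout.
\begin{itemize}
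\item \textbf{Trees}: $T(F;z_1,\dots,z_k,\omega)$ is the CART tree [\cite{cart}] fitted to the residuals $y_i-F(x_i)$. A node is divided by the admissible axis-aligned split that most reduces the residual sum of squares, whenever an admissible split exists. Thresholds are midpoints of consecutive distinct feature values in the node, and a point on a threshold goes left. Ties are broken uniformly at random, and a leaf predicts its mean residual. Admissibility may involve a maximum depth, a minimum leaf size and random subsets of features. The seed $\omega$ carries all of this randomness.
\item \textbf{Boosting}: Let $S_0,\dots,S_{M-1}$ be independent uniform $k$-subsets of $\{1,\dots,n\}$, with independent seeds $\omega_j$. Writing $T_j(F)=T(F;Z_{S_j},\omega_j)$, set
\[
\hat F_0=0,\qquad \hat F_{j+1}=\hat F_j+\eta\,T_j(\hat F_j).
\]
Starting from $\bar Y$ is covered in \S\ref{sec:comb}. A subscript $*$ denotes averaging over subsamples and seeds with the data held fixed.
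\item \textbf{Asymptotics}: The distribution of $Z$ and the total learning time $t=\eta M>0$ are fixed. The ratio $\log M/\log n$ stays bounded away from $0$ and $\infty$, and $N=\min(n,M)$. The subsample size and the tuning parameters of the trees may vary with $n$.
\item \textbf{Coverage}: As in \cite{gzh}, Coverage of Expectation (CoE) refers to $\EE\hat F_M(x)$, and Coverage of Reproduction (CoR) to the prediction of a run on an independent data set.
\end{itemize}
We write $\|\cdot\|$ for the supremum norm and its operator norm, and $\|\cdot\|_2$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_X)$.

\begin{cond}\label{c:data}
$Y$ given $X=x$ has a density $q(y\mid x)$ that is twice continuously differentiable in $y$. For some $L<\infty$ and all $x$,
\[
\int e^{y^2/L}q\,dy\le L,\qquad \int_{q>0}\frac{(q')^2}{q}\,dy\le L,\qquad \int(1+|y|)(|q'|+|q''|)\,dy\le L .
\]
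\end{cond}
This includes $Y\mid X\sim N(f(X),1)$ for any bounded measurable $f$. The features may be discrete, continuous or dependent. We denote the score $q'/q$ by $s(z)$.

\section{Infinitesimal Jackknife for Boosting}\label{sec:ij}

\subsection{The Population Path}

Let $T(F)$ be a tree grown on $k$ independent observations, and let $\mu(F)=\EE T(F)$. The population path is
\[
F_0=0,\qquad F_{j+1}=F_j+\eta\,\mu(F_j).
\]
Although $T$ is discontinuous in $F$, changing $F$ only translates the density of the residuals. Hence $\mu$ is differentiable (Lemma \ref{l:smooth}), with derivative
\begin{equation}\label{eq:A}
A(F)h=\EE\Big[T(F)\sum_{i=1}^kh(X_i)s(Z_i)\Big].
\end{equation}
This accounts for the movement of splits as well as of leaf values. With $A_j=A(F_j)$, a perturbation at round $j$ is carried to round $m$ by
\[
G_{m,j}=(I+\eta A_{m-1})\cdots(I+\eta A_j),\qquad G_{m,m}=I .
\]
Define the amplification $\Gamma_m=\max_{j\le l\le m}\|G_{l,j}\|$. Let $\gamma=1/(12d+10)$, and let $c\in(0,\gamma)$ be the constant, depending only on $d$, that is fixed in Appendix \ref{app:lin}.

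\begin{cond}[at round $m=m_n\le M$]\label{c:stab}
$k\,\Gamma_m=O(N^c)$.
\end{cond}
We verify this condition in \S\ref{sec:depth}.

\subsection{Asymptotic Normality}

\begin{thm}\label{t:lin}
Assume Condition \ref{c:data}, and Condition \ref{c:stab} at round $m$. Put $\xi_j=T_j(F_j)-\mu(F_j)$ and $H_m=\eta\sum_{j<m}G_{m,j+1}\xi_j$. For all large $n$,
\[
\EE\|\hat F_m-F_m-H_m\|^2\le N^{-1-2\gamma}.
\]
\end{thm}

Every tree in $H_m$ is fitted to residuals from a deterministic function, so U-statistic arguments apply to it. Define
\begin{equation}\label{eq:psi}
\zeta_j=G_{m,j+1}\{T(F_j)-\mu(F_j)\},\qquad \psi(x;z)=\eta k\sum_{j<m}\EE[\zeta_j(x)\mid Z_1=z].
\end{equation}
Taking $m=M$, let
\[
v(x)=\EE\psi(x;Z)^2,\qquad w(x)=\eta^2\sum_{j<M}\EE\zeta_j(x)^2,\qquad\sigma^2(x)=\frac{v(x)}n+w(x).
\]
The two terms of $\sigma^2$ come from sampling the data and from drawing the subsamples.

\begin{thm}\label{t:clt}
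Assume Condition \ref{c:data}, and Condition \ref{c:stab} at round $M$. For every $x\in\RR^d$ we have $v(x)\ge(1-e^{-t})^2/L$ for large $n$, $\var(\hat F_M(x))/\sigma^2(x)\to1$, and
\[
\frac{\hat F_M(x)-\EE\hat F_M(x)}{\sigma(x)}\xrightarrow{d}N(0,1).
\]
The same holds with $F_M(x)$ in place of $\EE\hat F_M(x)$.
\end{thm}

The operators $G_{M,j}$ cannot be dropped. For trees without splits, $\psi=\{1-(1-\eta)^M\}(y-\EE Y)$, whereas ignoring the variability inherited between rounds would give $t(y-\EE Y)$.

\subsection{Variance Estimates}

Neither of the following estimates requires $q$, $A_j$ or $G_{M,j}$ to be computed.
\begin{itemize}
\item \textbf{IJ with pooled counts}: Regard an entire run as one member of an ensemble, and let $K_i=\sum_{j<M}\ind\{i\in S_j\}$. If a subsample is drawn with probability proportional to the product of the weights of its members, the calculation of \cite{efron14} gives the directional derivatives of $\EE_*\hat F_M(x)$ as
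\[
U_i(x)=n\cdot\cov_*(K_i,\hat F_M(x)).
\]
We set $\hat V_{IJ}(x)=n^{-2}\sum_iU_i(x)^2+\var_*(\hat F_M(x))$. This is the ideal IJ, with exact moments over runs.
\item \textbf{Half-sampling}: Finite differences over half-samples [\cite{efron82}] need only a slowly growing number of runs. Let $n$ be even. Independently for $b\le B$, split the data into random halves and obtain fits $\hat F_b^+,\hat F_b^-$ from the two halves. Also obtain $\hat F'_b,\hat F''_b$ from two runs on all the data. All runs use the same $k$, $M$, $\eta$ and tree parameters. Set
\[
\hat V_{H}(x)=\frac1{4B}\sum_{b=1}^B\Big[\{\hat F^+_b(x)-\hat F^-_b(x)\}^2+\{\hat F'_b(x)-\hat F''_b(x)\}^2\Big].
\]
\end{itemize}

\begin{thm}\label{t:var}
Under the assumptions of Theorem \ref{t:clt}, the following hold for every $x$.
\begin{enumerate}
\item[(a)] If $M\le n^{1+\gamma}$, then $n^{-1}\sum_i\EE\{U_i(x)-\psi(x;Z_i)\}^2\to0$ and $\hat V_{IJ}(x)/\sigma^2(x)\xrightarrow{p}1$.
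\item[(b)] If $B\to\infty$, however slowly, then $\hat V_H(x)/\sigma^2(x)\xrightarrow{p}1$.
\end{enumerate}
In either case, with $z=\Phi^{-1}(0.975)$, the interval $\hat F_M(x)\pm z\hat V^{1/2}$ has limiting CoE $0.95$, and $\hat F_M(x)\pm z(2\hat V)^{1/2}$ has limiting CoR $0.95$.
\end{thm}

\section{Combinations of Models}\label{sec:comb}

Theorem \ref{t:var}(a) recovers the individual directional derivatives, so boosting can enter the IJ covariance estimate of \cite{gzh}.

\begin{cor}\label{cor}
In the setting of Theorem \ref{t:var}(a), let $\hat g$ be another prediction computed from the same data, with directional derivatives $U_i'$. Suppose that for a centred function $\chi=\chi_n$ with $0<\EE\chi^2<\infty$,
\[
\EE\Big\{\hat g-\EE\hat g-\frac1n\sum_i\chi(Z_i)\Big\}^2=o\Big(\frac{\EE\chi^2}n\Big),\qquad\frac1n\sum_i\{U_i'-\chi(Z_i)\}^2=o_p(\EE\chi^2).
\]
Then
\[
\frac{n^{-2}\sum_iU_i(x)U_i'-\cov(\hat F_M(x),\hat g)}{\{\var(\hat F_M(x))\var(\hat g)\}^{1/2}}\xrightarrow{p}0 .
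\]
\end{cor}

The customary start $\hat F_0=\bar Y$ is itself such a combination. It changes no split and adds exactly $(1-\eta)^M\bar Y$ to the prediction. The proofs of Theorems \ref{t:clt} and \ref{t:var} then apply after adding $(1-\eta)^M$ times $\EE Y$, $y-\EE Y$ and $Y_i-\bar Y$ to $F_M$, $\psi$ and $U_i$ respectively. The new $\psi$ has covariance $-1$ with the score, so $v(x)\ge1/L$.

\section{Subsample Size and Tree Depth}\label{sec:depth}

\subsection{Stable Regimes}

\begin{thm}\label{t:stab}
Under Condition \ref{c:data}, Condition \ref{c:stab} holds at round $M$ in each of the following cases:
\begin{enumerate}
\item[(a)] the trees have any depth, $Y$ is bounded and $k=o(\log^2n)$;
\item[(b)] the trees have any depth and $k\log k=o(\log^2n)$;
\item[(c)] the trees are stumps and $k\le N^{c/2}$.
\end{enumerate}
\end{thm}

For bounded responses, $\|A_j\|=O(\sqrt k)$ and hence $\Gamma_M\le e^{O(\sqrt k)}$. Stumps do better because a greedy stump is a global least-squares minimiser. Its fitted values are therefore a monotone function of the residuals, and the large part of $A_j$ can only damp perturbations.

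\subsection{Failure at Depth Two}

A greedy tree of depth two lacks this monotonicity. Its second level can remove the signal on which a rival root split relies, so that a small lead of one root over another reinforces itself.

\begin{thm}\label{t:fail}
For every $t>0$ there are a distribution with four binary features and a bounded response satisfying Condition \ref{c:data}, a point $x$ of positive probability, and constants $a,c'>0$ with the following property. Use trees of depth two, with all features admissible and minimum leaf size one. If $k/\log^2n\to\infty$ and $k\le N^{c'}$, then
\[
\hat F_M(x)\xrightarrow{d}\tfrac12\delta_{a}+\tfrac12\delta_{-a}.
\]
\end{thm}

No centring or scaling makes these predictions asymptotically normal, and two independent fits disagree in sign with probability tending to $1/2$. The rate in Theorem \ref{t:stab}(a) therefore cannot be improved. Escape from unstable points is familiar in stochastic approximation [\cite{pemantle}]. Here its speed sets the threshold: an error of size $N^{-1/2}$ growing at rate $\sqrt k$ becomes visible after a learning time of order $\log N/\sqrt k$.

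\section{Discussions}\label{sec:dis}

Under Condition \ref{c:data}, neither the discontinuity of greedy splits nor the reuse of responses prevents inference for boosting on small subsamples. What can prevent it is instability of the population path. Subsampling limits this instability, and for bounded responses $\log^2n$ is the order at which that protection ends.

Several questions remain. Our intervals concern the expected prediction and say nothing about its bias. The exponents $c$ and $c'$ are small and have not been optimised, and none of the theorems covers subsamples proportional to $n$, which are common in practice. The smoothing comes from the response density, so classification needs a different argument. Finally, it would be useful to estimate $\Gamma_M$ and the $U_i$ from a single run.

\appendix

\section{Two properties of greedy trees}\label{app:tree}

Constants $C$ do not depend on $n$, and $n$ is taken large throughout. Let
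\[
\nu^2=1+\sup\EE\Big[\max_{i\le k}Y_i^2\,\Big|\,X_1,\dots,X_k\Big],
\]
the supremum being over the features. Condition \ref{c:data} gives $\nu\le C\sqrt{\log(2k)}$, $q\le L$, $\EE[s\mid X]=0$ and $\EE[Ys\mid X]=-1$. For bounded responses $\nu\le C$. Since $\|T(F)\|\le\|F\|+\max_{i\le k}|Y_i|$, induction gives
\begin{equation}\label{eq:bounded}
\|F_j\|\le e^t\nu,\qquad\|\hat F_j\|\le e^t\max_{i\le n}|Y_i|\qquad(j\le M).
\end{equation}

\begin{lem}\label{l:smooth}
For bounded $F$ and $h$, we have $\|A(F)h\|\le(\|F\|+\nu)\sqrt{kL}\,\|h\|_2$ and $A(F)1=-1$. If $\|h\|\le1$, then
\[
\|\mu(F+h)-\mu(F)-A(F)h\|\le Ck^3(1+\|F\|)\|h\|^2 .
\]
\end{lem}
\begin{proof}
The sum in \eqref{eq:A} has second moment at most $kL\|h\|_2^2$, so the first bound follows from the Cauchy--Schwarz inequality. By a change of variables,
\[
\mu(F+uh)=\EE\int T(F;(X_i,y_i)_{i\le k},\omega)\prod_{i\le k}q(y_i+uh(X_i)\mid X_i)\,dy .
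\]
Expand the product in $u$ by Taylor's formula with integral remainder. The linear term gives \eqref{eq:A}. The second derivative consists of $k^2$ terms. By Condition \ref{c:data}, the absolute value of each integrates against $\|F\|+\sum_i|y_i|$ to at most $Ck(1+\|F\|)\|h\|^2$. Finally, $T(F+u)=T(F)-u$ for constant $u$, so $A(F)1=-1$.
\end{proof}

\begin{lem}\label{l:gap}
For each $F$ there is a symmetric function $\gap(F)$ of $Z_1,\dots,Z_k$ such that, for all $u>0$,
\[
P(\gap(F)\le u\mid X_1,\dots,X_k)\le Ck^{2d+3}u .
\]
If $\gap(F)>u$, then $\|T(F')-T(F)\|\le u$ for every $F'$ with $\|F'-F\|\le u$, when both trees use the same seed.
\end{lem}
\begin{proof}
Let $r\in\RR^k$ be the residual vector. Dividing a node into index sets $I,I'$ reduces the sum of squares by $(a^\top r)^2$, where $a$ is the unit vector proportional to $\ind_I/|I|-\ind_{I'}/|I'|$. Boxes pick out at most $k^{2d}$ nonempty index sets, and each has at most $dk$ splits. Let $\mathcal V$ consist of all nonzero vectors $a\pm a'$ arising from two splits of the same set. It depends only on the features, and $|\mathcal V|\le2d^2k^{2d+2}$. Define
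\[
\gap(F)=\min_{b\in\mathcal V}\frac{|b^\top r|}{\sum_i|b_i|},\qquad \min\emptyset=\infty .
\]
Given the features, $b^\top r$ has density at most $L/\max_i|b_i|$. Each ratio is therefore at most $u$ with probability at most $2kLu$, and a union bound proves the first claim.

If $\gap(F)>u$, moving each residual by at most $u$ changes the sign of no $b^\top r$. Since $(a^\top r)^2-(a'^\top r)^2=\{(a-a')^\top r\}\{(a+a')^\top r\}$, every comparison of two splits has the same outcome. This includes the permanent ties $a=\pm a'$. The partition is thus unchanged, and each leaf mean moves by at most $u$.
\end{proof}

\section{Proof of Theorem \ref{t:lin}}\label{app:lin}

In this appendix and the next, $u\lesssim u'$ means $u\le C(k\Gamma_m\log N)^{C_d}u'$, with $C_d$ depending only on $d$. The symbol is used finitely many times. We fix $c<\gamma$ so small that under Condition \ref{c:stab} every hidden factor is $o(N^\gamma)$. Put
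\[
\epsilon=N^{-1/2+\gamma},\qquad\delta=N^{-1/2-2\gamma},\qquad J=\lceil N^{6\gamma}\rceil .
\]
The choice of $\gamma$ ensures that
\begin{equation}\label{eq:scales}
\epsilon^2+\sqrt{\frac{\epsilon J^d}N}+\frac{J^d}N\le C\delta,\qquad
\frac1{\sqrt{NJ}}+\frac\epsilon J+\sqrt{\frac\epsilon N}+\frac1N\le C\delta N^{-\gamma}.
\end{equation}
An event is called \emph{likely} if it fails with probability at most $\exp(-\log^2N/C)$. The plan is to show that $h_j=\hat F_j-F_j$ stays within $\delta$ of a small deterministic family of functions, over which a union bound removes its dependence on the data.

\paragraph{Cells} Let $Q_l(u)$ be the probability that the $l$th coordinate of $(X_1+X_2)/2$ is less than $u$. The \emph{cells} are the nonempty level sets of $x\mapsto(\lfloor JQ_l(x_l)\rfloor)_{l\le d}$, and there are at most $(J+1)^d$ of them. A subsample \emph{cuts} a cell if a threshold at the midpoint of two of its observations, in some coordinate, separates two points of the cell. For a given cell this event depends only on the features and has probability at most $dk^2/J$. Every tree is constant on each cell that its subsample does not cut.

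Choose a representative in each cell, let $\pi x$ be the representative for $x$, and put $\osc(h)=\|h-h\circ\pi\|$. Let $\mathcal G$ be the set of functions that are constant on cells and take values in $\delta\mathbb Z\cap[-2\epsilon,2\epsilon]$. Then $\log|\mathcal G|\le CJ^d\log N$, and
\begin{equation}\label{eq:hyp}
\|h\|\le\epsilon,\qquad\osc(h)\le\delta/2
\end{equation}
together imply that $\|h-g\|\le\delta$ for some $g\in\mathcal G$.

\paragraph{Concentration over the data} The event $\max_{i\le n}|Y_i|\le\log N$ is likely, and we work on it. We may then multiply every tree by the indicator that its $k$ responses obey this bound. This leaves $\EE_*$ unchanged and alters the population means below by at most $n^{-2}$. By \eqref{eq:bounded} all trees that occur are bounded by $b=C\log N$. Lemma \ref{l:gap} shows that $\|F'-F\|\le u$ implies
\begin{equation}\label{eq:env}
\|T(F')-T(F)\|\le e(F,u):=u+2b\,\ind\{\gap(F)\le u\},
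\end{equation}
and that $\EE[e(F,u)\mid X_1,\dots,X_k]\lesssim u$ for deterministic $F$.

For a symmetric kernel $\phi$, the average $\EE_*\phi$ is a U-statistic. Suppose $|\phi|\le Cb$ and $\EE\phi^2\le V$. Bernstein's inequality for U-statistics [\cite{h63}, \cite{ag}] states that, with probability at least $1-2e^{-\Lambda}$,
\begin{equation}\label{eq:bern}
|\EE_*\phi-\EE\phi|\le C\big(\sqrt{Vk\Lambda/n}+bk\Lambda/n\big).
\end{equation}
For $\phi\ge0$ this gives $\EE_*\phi\le2\EE\phi+Cbk\Lambda/n$.

We also need \eqref{eq:bern} uniformly in $x$ when $\phi$ is a value, or a difference of values, of trees at $x$ or $\pi x$. Form finer cells with $nJ$ in place of $J$; these refine the original cells. Apply \eqref{eq:bern} at one point of each finer cell, and to the indicator that this cell is cut. Moving $x$ within a finer cell changes $\phi$ only if the cell is cut, which has $P$- and $P_*$-probability $\lesssim\Lambda/n$. There are polynomially many finer cells. So for $\Lambda\ge\log^2N$, with probability at least $1-e^{-\Lambda/2}$,
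\[
\sup_x|\EE_*\phi-\EE\phi|\lesssim\sqrt{V\Lambda/n}+\Lambda/n .
\]

Take $\Lambda=\log^2N$. The kernel $T(F_j)(x)-T(F_j)(\pi x)$ has $V\lesssim1/J$. It is therefore likely that for all $j<m$ and all cells $D$,
\begin{gather}
\|\EE_*\xi_j\|\lesssim n^{-1/2},\qquad\osc(\EE_*\xi_j)\lesssim(nJ)^{-1/2},\qquad P_*(D\text{ is cut})\lesssim1/J,\label{eq:d1}\\
\EE_*e(F_j,\epsilon)\lesssim\epsilon,\qquad\EE_*[e(F_j,\epsilon)\ind\{D\text{ is cut}\}]\lesssim\epsilon/J+1/n.\label{eq:d2}
\end{gather}
The last bound uses the fact that Lemma \ref{l:gap} holds conditionally on the features.

Next take $\Lambda=J^d\log^2N$. For $g\in\mathcal G$, the kernel $T(F_j+g)-T(F_j)$ has $V\lesssim\epsilon$ by \eqref{eq:env}. By Lemma \ref{l:smooth}, its mean differs from $A_jg$ by $\lesssim\epsilon^2$. In view of \eqref{eq:scales}, it is likely that for all $j<m$ and $g\in\mathcal G$,
\begin{equation}\label{eq:d3}
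\|\EE_*[T_j(F_j+g)-T_j(F_j)]-A_jg\|\lesssim\delta,\qquad\EE_*e(F_j+g,\delta)\lesssim\delta .
\end{equation}

\paragraph{Concentration over the subsamples} Fix data satisfying these bounds. Let $\tau$ be the first $j$ at which $h_j$ violates \eqref{eq:hyp}. Write $\Delta_j=T_j(\hat F_j)-T_j(F_j)$, so that
\begin{equation}\label{eq:rec}
h_{j+1}=h_j+\eta(\xi_j+\Delta_j).
\end{equation}
Let $\EE_j$ denote expectation given the data and the rounds before $j$. For $j<\tau$, choose $g\in\mathcal G$ within $\delta$ of $h_j$. Then \eqref{eq:env}, \eqref{eq:d3} and $\|A_j\|\lesssim1$ give the first bound below, and \eqref{eq:d2} gives the other two:
\begin{equation}\label{eq:drift}
\|\EE_j\Delta_j-A_jh_j\|\lesssim\delta,\qquad\osc(\EE_j\Delta_j)\lesssim\epsilon/J+1/n,\qquad\EE_j\|\Delta_j\|^2\lesssim\epsilon .
\end{equation}

By the inequality of \cite{freedman}, a martingale with increments bounded by $b'$ and predictable variation at most $V$ stays within $C(\sqrt{V\Lambda}+b'\Lambda)$ of its starting point with probability at least $1-2e^{-\Lambda}$. Given the data, all possible trees are constant on each of at most $n^{2d}$ boxes formed by the pairwise midpoints. So each supremum below involves at most $n^{4d}$ distinct martingales, whose increments are $\lesssim1/M$. With $\Lambda=\log^2N$, it is likely that for all $l\le\min(\tau,m)$,
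\begin{gather}
\Big\|\eta\sum_{j<l}(\xi_j-\EE_*\xi_j)\Big\|\lesssim M^{-1/2},\qquad
\osc\Big(\eta\sum_{j<l}(\xi_j-\EE_*\xi_j)\Big)\lesssim(MJ)^{-1/2},\label{eq:m1}\\
\Big\|\eta\sum_{j<l}(\Delta_j-\EE_j\Delta_j)\Big\|\lesssim\sqrt{\epsilon/M}+1/M.\label{eq:m2}
\end{gather}

\paragraph{Closing the induction} Suppose $y_0=0$ and $y_{j+1}=(I+\eta A_j)y_j+\eta u_j$, and put $V_l=\eta\sum_{j<l}u_j$. Then $y_l=V_l+\eta\sum_{j<l}G_{l,j+1}A_jV_j$, and so $\|y_l\|\lesssim\max_{j\le l}\|V_j\|$ for $l\le m$.

Apply this to $y_j=H_j$, for which $u_j=\xi_j$, and to $y_j=h_j-H_j$, for which $u_j=\Delta_j-A_jh_j$. For $l\le\min(\tau,m)$, the bounds \eqref{eq:d1} and \eqref{eq:drift}--\eqref{eq:m2} yield
\[
\|H_l\|\lesssim N^{-1/2},\qquad\|h_l-H_l\|\lesssim\delta .
\]
Hence $\|h_l\|\le\epsilon$. Summing \eqref{eq:rec} and using the same bounds gives
\[
\osc(h_l)\lesssim(NJ)^{-1/2}+\epsilon/J+\sqrt{\epsilon/N}+1/N .
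\]
The right side does not involve the earlier oscillations, and \eqref{eq:scales} shows that $\osc(h_l)\le\delta/2$. Thus \eqref{eq:hyp} holds at $l=\min(\tau,m)$, which forces $\tau>m$. It is therefore likely that $\|h_m-H_m\|=o(N^{-1/2-\gamma})$.

In all cases $\|h_m-H_m\|\le N^C(1+\max_i|Y_i|)$, so the exceptional event contributes less than any power of $1/N$ to the second moment. \qed

\section{Asymptotic normality and consistency of the IJ}\label{app:clt}

For use in Appendix \ref{app:fail}, we allow any round $m$ satisfying Condition \ref{c:stab} and any fixed finite linear combination $\ell$ of point evaluations. We write $\zeta_j$ and $\psi$ for the result of applying $\ell$ in \eqref{eq:psi}, and define $v$, $w$ and $\sigma^2$ accordingly. Note that $\EE\zeta_j=0$, $|\zeta_j|\lesssim1+\max_{i\le k}|Y_i|$ and $|\psi(z)|\lesssim1+|y|$.

\paragraph{Lower bounds on the variance} Let $h$ be bounded. By symmetry of the trees in their observations, \eqref{eq:A} and telescoping,
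\[
\EE[\psi(Z)h(X)s(Z)]=\eta\sum_{j<m}\ell(G_{m,j+1}A_jh)=\ell(G_{m,0}h-h).
\]
As in the Cram\'er--Rao inequality, it follows that
\begin{equation}\label{eq:cr}
v\ge\frac{\{\ell(G_{m,0}h-h)\}^2}{L\|h\|_2^2}.
\end{equation}
Also $\var(\EE[\zeta_j\mid Z_1])\le\EE\zeta_j^2/k$, so $v\le kMw$ by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{eq:sig}
\sigma^2\ge v/(kN).
\end{equation}

\begin{lem}\label{l:clt}
Assume Conditions \ref{c:data} and \ref{c:stab}, and suppose $v$ is bounded away from zero. Then $\ell(\hat F_m-F_m)/\sigma$ converges in distribution to $N(0,1)$, and its first two moments converge to $0$ and $1$.
\end{lem}
\begin{proof}
Put $W=\ell(H_m)-\EE_*\ell(H_m)$. The term $\EE_*\ell(H_m)$ is a U-statistic with kernel $\bar\zeta=\eta\sum_j\EE_\omega\zeta_j$, and its linear projection is $n^{-1}\sum_i\psi(Z_i)$. By the decomposition of \cite{h48}, the two differ in mean square by at most $(k/n)^2\EE\bar\zeta^2\lesssim n^{-2}$. Theorem \ref{t:lin} and \eqref{eq:sig} now give
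\begin{equation}\label{eq:exp}
\ell(\hat F_m-F_m)=\frac1n\sum_i\psi(Z_i)+W+o_{L^2}(\sigma).
\end{equation}

Given the data, $W$ is a sum of independent centred terms, and
\[
\var_*W=\eta^2\sum_j\{\EE_*\zeta_j^2-(\EE_*\zeta_j)^2\}.
\]
A U-statistic is an average of means of $\lfloor n/k\rfloor$ independent terms. So $\EE_*\zeta_j$ and $\EE_*\zeta_j^2$ deviate from their expectations by $\lesssim n^{-1/2}$ in $L^4$, and
\begin{equation}\label{eq:W}
\var_*W=w+o_{L^2}(\sigma^2).
\end{equation}
After division by $\sigma^3$, the third absolute moments of the summands in \eqref{eq:exp} add up to $\lesssim(n^{-2}+M^{-2})N^{3/2}$, and so tend to zero. Lyapunov's bound gives, for each real $u$,
\[
\EE_*e^{\mathrm iuW/\sigma}-e^{-u^2w/(2\sigma^2)}\xrightarrow{p}0,\qquad
\EE e^{\mathrm iu\sum_i\psi(Z_i)/(n\sigma)}-e^{-u^2v/(2n\sigma^2)}\to0 .
\]
Together these prove asymptotic normality. The two leading terms of \eqref{eq:exp} are centred and uncorrelated, which gives the moments.
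\end{proof}

\paragraph{Proof of Theorem \ref{t:clt}} Let $\ell$ be evaluation at $x$, and take $m=M$ and $h=1$ in \eqref{eq:cr}. Lemma \ref{l:smooth} gives $G_{M,0}1=(1-\eta)^M\le e^{-t}$. This proves the bound on $v(x)$, and Lemma \ref{l:clt} gives the rest. \qed

\paragraph{Proof of Theorem \ref{t:var}(a)} Let $R=\hat F_M(x)-F_M(x)-H_M(x)$. Since the rounds use independent subsamples,
\[
n\cov_*(K_i,H_M(x))=k\{\EE_*[\bar\zeta(Z_S)\mid i\in S]-\EE_*\bar\zeta(Z_S)\},
\]
where $S$ is a uniform $k$-subset. Given $Z_i$, the first term in braces is a U-statistic in the other observations with mean $\psi(Z_i)/k$. The second is a centred U-statistic. So the display differs from $\psi(Z_i)$ by $\lesssim1/n$ in mean square.

The covariance matrix of $(K_i)_{i\le n}$ has largest eigenvalue $Mk(n-k)/\{n(n-1)\}\le Mk/n$. By Bessel's inequality, used as in \cite{efron14},
\[
\EE\,\frac1n\sum_i\{n\cov_*(K_i,R)\}^2\le Mk\,\EE R^2\le kN^{-\gamma}\to0,
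\]
because $M\le N^{1+\gamma}$. This proves the first claim.

Chebyshev's inequality gives $n^{-1}\sum_i\psi(Z_i)^2=v+o_p(1)$. As $v$ is bounded below, $n^{-1}\sum_iU_i^2/v\xrightarrow{p}1$. Finally, the conditional standard deviations of $\hat F_M(x)$ and $W$ differ by at most $(\EE_*R^2)^{1/2}=o_p(\sigma)$, and \eqref{eq:W} completes the proof. \qed

\paragraph{Proof of Theorem \ref{t:var}(b)} A half-sample is an i.i.d.\ sample of size $n/2$ with the same population path, so \eqref{eq:exp} and \eqref{eq:W} apply to it. Let $\iota_i=\pm1$ indicate the halves. Up to errors $o_{L^2}(\sigma)$, the quantities $(\hat F_b^+-\hat F_b^-)(x)/2$ and $(\hat F'_b-\hat F''_b)(x)/2$ equal
\[
\frac1n\sum_i\iota_i\psi(Z_i)+\frac{W^+-W^-}2\qquad\text{and}\qquad\frac{W'-W''}2 .
\]
Let $\sigma^2\Omega_b$ be the sum of the squares of these two expressions. Given the data and the split, the four $W$'s are independent and centred. Hence
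\[
\sigma^2\EE_*\Omega_b=\frac{\sum_i\{\psi(Z_i)-\bar\psi\}^2}{n(n-1)}+w+o_p(\sigma^2)=\sigma^2\{1+o_p(1)\}.
\]
The fourth moment of a sum of independent centred terms is at most three times its squared variance plus the sum of the fourth moments. With \eqref{eq:W} this gives $\EE\Omega_b^2=O(1)$. The $\Omega_b$ are i.i.d.\ given the data, so their average tends to one in probability. It differs from $\hat V_H/\sigma^2$ by $o(1)$ in $L^1$. The coverage statements follow from Theorem \ref{t:clt} and Slutsky's theorem. \qed

\paragraph{Proof of Corollary \ref{cor}} Rescale so that $\EE\chi^2=1$. By \eqref{eq:exp}, $\cov(\hat F_M(x),\hat g)=\EE[\psi\chi]/n+o(\sigma n^{-1/2})$. By Theorem \ref{t:var}(a) and the Cauchy--Schwarz inequality,
\[
\frac1n\sum_iU_iU_i'=\frac1n\sum_i\psi(Z_i)\chi(Z_i)+o_p(v^{1/2}).
\]
The part of the last average with $|Y_i|\le\log N$ has variance $\lesssim1/n$, and the remaining part tends to zero in $L^1$. So the average equals $\EE[\psi\chi]+o_p(1)$. The claim follows because $v$ is bounded below and $v/n\le\sigma^2$. \qed

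\section{Proof of Theorem \ref{t:stab}}\label{app:stab}

\paragraph{Trees of any depth} Lemma \ref{l:smooth} and \eqref{eq:bounded} give
\begin{equation}\label{eq:gam}
\|A_jh\|\le C\nu\sqrt k\,\|h\|_2,\qquad\Gamma_m\le\exp(C\eta m\nu\sqrt k).
\end{equation}
In cases (a) and (b) we have $\nu\sqrt k=o(\log N)$, so $k\Gamma_M=N^{o(1)}$.

\paragraph{Stumps} Fix $j$ and a bounded $h$. Write $T=T(F_j)$ and $\Xi=\sum_{i\le k}h(X_i)s(Z_i)$, and let $P_k$ be the empirical distribution of $X_1,\dots,X_k$. Then
\begin{equation}\label{eq:split}
\langle h,A_jh\rangle=\EE[\Xi\,P_k(Th)]-\EE[\Xi\,(P_k-P_X)(Th)].
\end{equation}

Given the features and the seed, each admissible stump corresponds to an orthogonal projection $O$ of $\RR^k$. If there is no admissible split, take the projection on constants. The fitted vector is $Or$ for an $O$ that maximises $r^\top Or$. It is thus a subgradient at $r$ of the convex function $\max_Or^\top Or/2$. Subgradients are monotone, so $u\mapsto P_k\{T(F_j+uh)h\}$ is nonincreasing. The argument of Lemma \ref{l:smooth} identifies the first term of \eqref{eq:split} as the derivative of its expectation at zero. That term is therefore at most zero.

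For the second term, let
\[
D=\max_{l\le d}\,\sup_{u\in(-\infty,\infty]}|(P_k-P_X)(h\ind\{x_l\le u\})| .
\]
Symmetrisation, followed by Doob's inequality along each sorted coordinate, gives $\EE D^2\le16d\|h\|_2^2/k$. For a stump, $|(P_k-P_X)(Th)|\le3\|T\|D$. Now $D$ depends only on the features, $\EE[\|T\|^2\mid X_1,\dots,X_k]\le C\nu^2$, and $\EE\Xi^2\le kL\|h\|_2^2$. The powers of $k$ cancel in the Cauchy--Schwarz inequality, leaving
\[
\langle h,A_jh\rangle\le C\nu\|h\|_2^2 .
\]

Hence $\|(I+\eta A_j)h\|_2^2\le(1+C\eta\nu+C\eta^2\nu^2k)\|h\|_2^2$. Since $\eta\nu^2k\to0$, we get $\|G_{l,j}h\|_2\le e^{C\nu}\|h\|_2$. The identity $G_{l,j}=I+\eta\sum_{i=j}^{l-1}A_iG_{i,j}$ and \eqref{eq:gam} then give
\[
\Gamma_M\le1+C\nu\sqrt k\,e^{C\nu}\le C'k .
\]
So $k\Gamma_M=O(N^c)$ in case (c). \qed

\section{Proof of Theorem \ref{t:fail}}\label{app:fail}

\paragraph{The distribution} Let $(x_2,u_1)$ and $(x_1,u_2)$ be independent pairs of uniform signs, with correlation $1/2$ within each pair. The features are
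\[
x_1,\qquad x_2,\qquad x_3=x_1u_1,\qquad x_4=x_2u_2 .
\]
All $16$ configurations have positive probability, and we regard functions of them as vectors in $\RR^{16}$. Put $\rho=2+2e^{-t}$. Let $f$ be the element of $\mathrm{span}(x_1,x_2,u_1,u_2)$ with $\langle f,x_i\rangle=1$ and $\langle f,u_i\rangle=\rho$ for $i=1,2$. Let $Y-f(X)$ be independent of $X$, with density proportional to $(1-y^2)_+^3$. Then $Y$ is bounded and Condition \ref{c:data} holds.

Define
\[
g^+=x_1+\rho u_1,\quad g^-=x_2+\rho u_2,\quad\alpha(F)=\langle F,x_2-x_1\rangle,\quad\Pi h=\frac{\alpha(h)}{2e^{-t}}(g^+-g^-).
\]
Since $\alpha(g^\pm)=\pm e^{-t}$, the map $\Pi$ is a projection. Let $F^\circ(x)=F(x_2,x_1,x_4,x_3)$. The distribution and the algorithm are invariant under this exchange. Hence $\mu(F^\circ)=\mu(F)^\circ$, $\alpha(F^\circ)=-\alpha(F)$, and $\alpha(F_j)=0$ for all $j$.

We show that $\hat F_M$ converges in distribution to $(1-e^{-t})g^\pm$, with each sign having probability $1/2$. The theorem follows with $x=(1,-1,1,1)$ and $a=(1-e^{-t})(1+\rho)$.

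\paragraph{Which tree is grown} Every feature is balanced. So the population gain of the root split on $x_l$ is $a_l^2$, where $a_l=\langle f-F,x_l\rangle$, and $a_1-a_2=\alpha(F)$. On the segment $F=\beta g^+$, $0\le\beta\le1-e^{-t}$,
\[
a_3=a_4=0,\qquad0<a_2=1-\beta(1+e^{-t})\le a_1=1-\beta .
\]
In either child of the split on $x_1$, the features $x_2,x_3,x_4$ remain balanced. Their covariances with the residual have absolute values $a_2$, $\rho a_1$ and $a_2/2$, so $x_3$ is strictly best. The resulting population tree is the affine function $T^+(F)=\EE[f-F\mid x_1,x_3]$. On the segment it equals $(1-\beta)g^+$, and so $\alpha(T^+(F))\ge e^{-2t}$.

Choose a compact neighbourhood $\mathcal N$ of the segment on which $\min(a_1,a_2)>\max(|a_3|,|a_4|)$, $x_3$ is strictly best in both children, and $\alpha(T^+(F))\ge e^{-2t}/2$. The subsample versions of these quantities have errors $O_p(k^{-1/2})$, uniformly on $\mathcal N$. Therefore
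\begin{equation}\label{eq:far}
\lim_{u\to\infty}\limsup_{k\to\infty}\ \sup\big\{\|\mu(F)-T^+(F)\|:F\in\mathcal N,\ \sqrt k\,\alpha(F)\ge u\big\}=0 .
\end{equation}
We can thus fix $\kappa,c_0>0$ such that, for large $k$,
\begin{equation}\label{eq:push}
F\in\mathcal N,\quad\sqrt k\,\alpha(F)\ge\kappa/2\quad\Longrightarrow\quad\alpha(\mu(F))\ge c_0 .
\end{equation}

\paragraph{The derivative near a tie} Let $k\to\infty$ and $F\to0$, with $\sqrt k\,\alpha(F)\to u\in\RR$. The subsample gain of the root split on $x_l$ is $k\hat a_l^2$, where
\[
\hat a_l=\{\hat p_l(1-\hat p_l)\}^{1/2}(\bar r_{l,+}-\bar r_{l,-}).
\]
Here $\hat p_l$ is the fraction of the subsample with $x_l=1$, and $\bar r_{l,\pm}$ are the mean residuals on the two sides. By the preceding paragraph and symmetry, $T(F)=g^++o_p(1)$ on $\{\hat a_1>\hat a_2\}$, and $T(F)=g^-+o_p(1)$ otherwise.

The limiting influence function of $\hat a_l$ is $x_l(Y-\EE[Y\mid x_l])$. Its covariance with $h(X)s(Z)$ is $-\langle h,x_l\rangle$. Thus
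\[
\Big(\sqrt k\{\hat a_1-\hat a_2-\alpha(F)\},\ k^{-1/2}\sum_{i\le k}h(X_i)s(Z_i)\Big)\xrightarrow{d}(W_1,W_2),
\]
a centred Gaussian pair with covariance $\alpha(h)$. The response noise makes $\varsigma^2=\var W_1$ positive. Trees are bounded and the second coordinate is bounded in $L^2$, so \eqref{eq:A} gives
\[
k^{-1/2}A(F)h\to(g^+-g^-)\,\EE[W_2\ind\{W_1>-u\}]=\frac{2e^{-t}}\varsigma\,\Phi'(u/\varsigma)\,\Pi h .
\]
By compactness there is $\lambda>0$ such that, uniformly over $\|F\|=o(1)$ and $\sqrt k|\alpha(F)|\le\kappa$,
\begin{equation}\label{eq:near}
k^{-1/2}A(F)=\lambda(F)\Pi+o(1),\qquad\lambda\le\lambda(F)\le C .
\end{equation}
Put $\theta=\eta\sqrt k$, which tends to zero. During the first $O(\log N/\theta)$ rounds the elapsed learning time is $O(\log N/\sqrt k)=o(1)$, so $F_j$ and $\hat F_j$ are $o(1)$. This is where $k/\log^2n\to\infty$ is used.

\paragraph{Accumulated noise} Write $\hat F_j=\eta\sum_{i<j}\mu(\hat F_i)+V_j$. The iterates lie in a fixed cube of $\RR^{16}$. For each $F$ in a $1/n$-net of this cube, apply \eqref{eq:bern} with $\Lambda=\log^2N$ to $T(F)$ and to $e(F,1/n)$. With \eqref{eq:env}, this bounds $\|\EE_*T_j(F)-\mu(F)\|$ by $(k\log N)^Cn^{-1/2}$ on the whole cube. Freedman's inequality controls the remaining martingale. So with probability tending to one,
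\begin{equation}\label{eq:noise}
\max_{j\le M}\|V_j\|\le\phi:=(k\log N)^CN^{-1/2}.
\end{equation}

\paragraph{An initial fluctuation} Let $m_1=\lfloor c_1\log N/\theta\rfloor$. By \eqref{eq:gam}, Condition \ref{c:stab} holds at round $m_1$ if $c_1$ and $c'$ are small. Apply Lemma \ref{l:grow} below, with $\phi=0$, to $y_j=G_{j,0}(g^+-g^-)$. Its hypotheses hold by \eqref{eq:near}, and it gives $|\alpha(y_{m_1})|\ge N^{c_2}/C$ with $c_2=c_1\lambda/3$. We may assume $c_2<1$.

Take $\ell=\alpha$ and $h=g^+-g^-$ in \eqref{eq:cr}. Then $v\ge N^{2c_2}/C$, and \eqref{eq:sig} gives $\sigma\ge N^{c_2-1/2}/(C\sqrt k)$. Decrease $c'$ so that $\sqrt k=o(N^{c_2/2})$, $\phi\le N^{c_2/4-1/2}$ and $\phi=o(k^{-1/2})$. Since $\alpha(F_{m_1})=0$, Lemma \ref{l:clt} shows that with probability tending to one,
\begin{equation}\label{eq:seed}
|\alpha(\hat F_{m_1})|\ge N^{c_2/2-1/2}.
\end{equation}
We work from now on where \eqref{eq:noise} and \eqref{eq:seed} hold.

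\paragraph{Escape from the tie} Let $\tau$ be the first round with $\sqrt k|\alpha(\hat F_\tau)|\ge\kappa$. Put $y_j=(\hat F_j-\hat F_j^\circ)-(V_j-V_j^\circ)$. Then $y_0=0$ and
\[
y_{j+1}-y_j=\eta\{\mu(\hat F_j)-\mu(\hat F_j^\circ)\}=\eta\bar A_j(y_j+V_j-V_j^\circ),
\]
where $\bar A_j$ is the average of $A$ along the segment from $\hat F_j^\circ$ to $\hat F_j$. Let $m_2=m_1+\lceil3\log N/(\lambda\theta)\rceil$. For $j<\min(\tau,m_2)$, \eqref{eq:near} holds along this segment, so Lemma \ref{l:grow} applies.

If $\tau>m_2$, the lemma and \eqref{eq:seed} would give $\|\Pi y_{m_2}\|\ge N^{1/2}$. This is impossible because the iterates are bounded. Hence $\tau\le m_2$, so that $\eta\tau=o(1)$ and $\hat F_\tau=o(1)$.

\paragraph{Following one branch} Suppose $\alpha(\hat F_\tau)>0$. By \eqref{eq:push}, \eqref{eq:noise} and induction, until the path leaves $\mathcal N$,
\[
\alpha(\hat F_j)\ge\kappa k^{-1/2}+c_0\eta(j-\tau)-C\phi\qquad(j\ge\tau).
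\]
Once $\eta(j-\tau)\ge k^{-1/4}$, \eqref{eq:far} gives $\mu(\hat F_j)=T^+(\hat F_j)+o(1)$. The earlier rounds take learning time $o(1)$. Thus, uniformly until the path leaves $\mathcal N$,
\[
\hat F_j=\eta\sum_{i<j}T^+(\hat F_i)+o(1).
\]
Without the error term this recursion has the solution $\{1-(1-\eta)^j\}g^+$. By Gronwall's inequality $\hat F_j$ is within $o(1)$ of that solution. So the path never leaves $\mathcal N$, and $\hat F_M=(1-e^{-t})g^++o(1)$.

If $\alpha(\hat F_\tau)<0$, the same argument gives $(1-e^{-t})g^-$. The two signs are equally likely by symmetry. \qed

\begin{lem}\label{l:grow}
Let $\theta\to0$, $m\theta=O(\log N)$ and $\phi\ge0$. Suppose $y_0=\Pi y_0$ and, uniformly in $j<m$,
\[
y_{j+1}=y_j+\theta(\lambda_j\Pi y_j+e_j),\qquad\lambda_j\ge\lambda,\qquad\|e_j\|\le o(1)\|y_j\|+C\phi .
\]
Then $\|\Pi y_j\|\ge e^{(j-i)\theta\lambda/3}\big(\|\Pi y_i\|-\phi N^{o(1)}\big)$ for $i\le j\le m$.
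\end{lem}
\begin{proof}
Put $p_j=\|\Pi y_j\|$ and $z_j=\|y_j-\Pi y_j\|$. For some $\varepsilon\to0$,
\begin{align*}
p_{j+1}&\ge(1+\theta\lambda)p_j-\theta\varepsilon(p_j+z_j)-C\theta\phi,\\
z_{j+1}&\le z_j+\theta\varepsilon(p_j+z_j)+C\theta\phi .
\end{align*}
Once $4\varepsilon\le\lambda$, subtraction gives
\[
z_{j+1}-p_{j+1}\le(1+2\theta\varepsilon)(z_j-p_j)+2C\theta\phi .
\]
Since $z_0=0$, it follows that $z_j-p_j\le2Cm\theta\phi\,e^{2m\theta\varepsilon}\le\phi N^{o(1)}$. Substituting in the first inequality,
\[
p_{j+1}\ge(1+\theta\lambda/2)p_j-\theta\phi N^{o(1)} .
\]
Iterate this from $i$ to $j$, and use $1+\theta\lambda/2\ge e^{\theta\lambda/3}$ for small $\theta$.
\end{proof}

\end{document}
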